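# Variational inequalities and maximal elements: sharp conditions on preferences and constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the maximal elements of an irreflexive preference on a convex set $K$ exist and coincide with the solutions of the variational inequality for its normal operator. The set $K$ lies in a convex choice set $X$ with nonempty interior in a Banach space.

We first characterize the preferences for which some operator with weak\* compact values gives coincidence on every convex $K$ meeting the interior of $X$. The normal operator then gives coincidence too.

Next, let the space be separable and let $K$ be weakly compact with more than one point. The two solution sets are equal and nonempty for all such preferences that are weak-to-norm lower semicontinuous on $K$ if and only if $K$ meets the interior of $X$ and has nonempty interior in a closed affine subspace of finite codimension. In Euclidean space the last condition is automatic, and we obtain a sharp form of a theorem of Donato and Villanacci.

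Finally, we consider convex lower semicontinuous preferences with local nonsatiation and separation properties but no openness property. For them the same conclusion, stated with nonzero normals, holds exactly when $K$ is strictly convex.

**Keywords:** Maximal element, Variational inequality, Normal operator, Constraint qualification, Continuous selection.
**JEL Classification:** C61, C62, D11.

## 1 Introduction

This paper determines which preferences and which constraint sets allow a maximal element problem to be solved as a variational inequality.

An individual whose preferences may be incomplete or intransitive is described by a choice set $X$, a constraint set $K\subseteq X$, and the sets $P(x)$ of alternatives strictly preferred to $x$. She looks for $x\in K$ with $P(x)\cap K=\varnothing$. Since no utility function is available, the variational approach of [10] replaces the gradient by the normal cone to $P(x)$ at $x$.

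Donato and Villanacci [7, Proposition 36] proved that in $\mathbb R^C$ the two problems have the same nonempty solution set under the following hypotheses. The map $P$ is lower semicontinuous, irreflexive, convex valued and locally nonsatiated, and it has an openness property. The set $K$ is compact and convex, and it either lies in the interior of $X$ or has full dimension. Later work admits satiation or nonconvex values when the sets $P(x)$ are open in the whole space [5, 12]. Banach spaces are treated in [2, 13]; the existence theorem of [13] uses norm compactness and a stronger kind of continuity. The conditions in [5, 7, 12, 13] are sufficient ones.

We give conditions that are also necessary. Let $X$ be convex with nonempty interior in a Banach space, and let $P$ be irreflexive.

1. Two properties of the cone generated by $P(x)-x$ give coincidence on every convex $K$ that meets the interior of $X$. Without them, no operator with weak\* compact values does so (Theorem 8). They do not require $P(x)$ to be convex or to have interior points.

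2. Let the space be separable, and let $K$ be convex, weakly compact and not a singleton. Coincidence and existence hold for all preferences that have those two properties and are weak-to-norm lower semicontinuous on $K$ if and only if $K$ meets the interior of $X$ and has nonempty interior in a closed affine subspace of finite codimension (Theorems 9 and 12).

3. In the same setting, drop openness. Keep lower semicontinuity, convexity, local nonsatiation at nonsatiated points, and a separation property which is automatic in $\mathbb R^C$. Coincidence and existence, for the inequality with nonzero normals, hold for all such preferences if and only if $K$ is strictly convex (Theorems 10 and 13).

To our knowledge these characterizations are new, also in $\mathbb R^C$. We do not treat the exchange economy of [7].

The existence proofs in [5, 7, 12, 13] need an upper semicontinuous operator with compact convex values that avoids zero at nonsatiated points. Under our assumptions the normal cones may contain no such operator. We use continuous selections instead, following Michael [9] and Gale and Mas-Colell [8].

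Section 2 contains the coincidence and existence results. Section 3 shows that the assumptions on the constraint set are necessary. Section 4 relates the results to earlier ones, and the Appendix collects auxiliary facts.

## 2 Maximal elements and the Variational Inequality for the normal operator

### 2.1 Definitions and assumptions

Throughout, $E\neq\{0\}$ is a real Banach space with dual $E^*$, and $B_r$ is the closed ball of $E$ with center $0$ and radius $r$. The following are standing assumptions.

- $X\subseteq E$ is convex and $\operatorname{Int}X\neq\varnothing$.
- $K\subseteq X$ is nonempty and convex.
- $P:X\rightrightarrows X$ is irreflexive, i.e., $x\notin P(x)$ for all $x$. Empty values are allowed.

In finite dimension, $\operatorname{Int}X\ne\varnothing$ can be arranged by working in the affine hull of $X$.

**Definition 1** The set of maximal elements is $M(K,P)=\{x\in K:P(x)\cap K=\varnothing\}$.

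**Definition 2** For $x\in X$, put
$$Q(x)=\Big\{x+\sum_{i=1}^m t_i(y_i-x):\ m\ge1,\ t_i>0,\ y_i\in P(x)\Big\},$$
$$U(x)=\operatorname{Int}Q(x),\qquad H(x)=\operatorname{Cl}\operatorname{conv}P(x).$$

The map $Q$ is a conical version of the augmented preference of [8].

**Definition 3** The normal cone and the normal operator are
$$N(x)=\{h\in E^*:\langle h,y-x\rangle\le0\ \ \forall y\in P(x)\},\qquad G(x)=\operatorname{conv}\{h\in N(x):\|h\|=1\}.$$

**Definition 4** For $F:X\rightrightarrows E^*$, let $VI(K,F)$ be the set of $x\in K$ for which some $h\in F(x)$ satisfies
$$\langle h,y-x\rangle\ge0\qquad\forall y\in K.\tag{1}$$
Put $GVI(K,P)=VI(K,G)$. Let $CVI(K,P)$ be the set of $x\in K$ such that either $P(x)=\varnothing$ or (1) holds for some $h\in N(x)\setminus\{0\}$.

In $\mathbb R^C$, $GVI(K,P)$ is the solution set studied in [7]. We always have $CVI(K,P)\subseteq GVI(K,P)$, since a nonzero normal can be normalized and $0\in G(x)$ when $P(x)=\varnothing$.

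**Definition 5** A map $R:K\rightrightarrows E$ is *lower semicontinuous on $K$* if $\operatorname{dist}(y,R(x_n))\to0$ whenever $x_n\to x$ weakly in $K$ and $y\in R(x)$. Here $\operatorname{dist}(y,\varnothing)=+\infty$.

This is the usual notion when $K$ is norm compact. It holds for $P$ whenever the sets $\{x\in K:y\in P(x)\}$ are weakly open in $K$. An example is a preference given by an upper semicontinuous quasiconcave utility function.

**Assumptions**

**(K1)** $K\cap\operatorname{Int}X\neq\varnothing$.

**(K2)** $K$ is weakly compact and norm separable.

**(K3)** $K$ lies in a closed affine subspace of finite codimension, possibly $E$ itself, and has nonempty interior in it.

**(K4)** (Strict convexity) $\operatorname{Int}K\ne\varnothing$ and the boundary of $K$ contains no nondegenerate segment.

**(P1)** (Openness of improving directions) For all $x\in X$, $y\in P(x)$ and $z\in\operatorname{Int}X$, we have $[y,z]\cap U(x)\ne\varnothing$.

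**(P2)** (Improving directions are realized) For all $x\in X$ and $w\in U(x)$, we have $[x,w]\cap P(x)\neq\varnothing$.

**(P2′)** For all $x\in X$, $x\notin U(x)$.

**(P3)** $P$ is lower semicontinuous on $K$.

**(P3′)** $Q$ is lower semicontinuous on $K$.

**(P4)** (Proper separation) If $x\in K$ and $P(x)\ne\varnothing$, then $\langle h,y-x\rangle<0$ for some $h\in N(x)$ and $y\in P(x)$.

**(P5)** If $x\in K$ and $P(x)\neq\varnothing$, then $x\in H(x)$.

**(J)** If $x\in K$ and $P(x)\ne\varnothing$, there are a norm compact set $\Sigma$ and numbers $\delta,r>0$ such that, for all $x'\in K$ in a weak neighborhood of $x$,
$$B_\delta\subseteq\Sigma+K-(H(x')\cap B_r).$$

In $\mathbb R^C$, (K2) means compactness and (K3) always holds.

**Remark 6** The sets $Q(x)$ and $U(x)$ are convex and invariant under the dilations $w\mapsto x+t(w-x)$, $t>0$. Moreover, $\operatorname{conv}P(x)\subseteq Q(x)$.

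Every $h\in N(x)$ is nonpositive on $Q(x)-x$, and it is negative on the open set $U(x)-x$ if $h\neq0$. Hence every element of $G(x)$ is negative on $U(x)-x$.

If $U(x)\ne\varnothing$, then $\operatorname{Cl}U(x)$ contains $Q(x)$ and $x$. Under (P1), $U(x)\neq\varnothing$ whenever $P(x)\ne\varnothing$.

**Proposition 7**

1. (P2) implies (P2′). So does the condition that $x\notin\operatorname{conv}P(x)$ for all $x$. In $\mathbb R^C$ the latter condition also implies (P4).
2. (P1) and (P2′) imply (P4). (P1) and (P2) imply (P5).
3. If the values of $P$ are open in $X$, then (P1) holds. If every nonempty $P(x)$ is convex, has interior points and has $x$ in its closure, then (P2) holds.
4. If $K$ is norm compact, (P3) implies (P3′).
5. (K3) and (P3) imply (J).

**Proof.** 1. If $x\in U(x)$, then (P2) with $w=x$ contradicts irreflexivity. Also, $x\in Q(x)$ if and only if $x\in\operatorname{conv}P(x)$. The last claim is the proper separation, in $\mathbb R^C$, of a point from a convex set not containing it.

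2. Let $P(x)\ne\varnothing$. Separating $x$ from $U(x)$ gives $h\in N(x)\setminus\{0\}$. It is negative somewhere on $Q(x)-x$, hence somewhere on $P(x)-x$. For (P5), apply (P2) to points of $U(x)$ that tend to $x$.

3. Let $P(x)$ be open in $X$, and take $y\in P(x)$ and $z\in\operatorname{Int}X$. For small $s>0$, the point $y+s(z-y)$ lies in the open set $P(x)\cap\operatorname{Int}X$, hence in $U(x)$.

For the second claim, consider
$$\{x+t(v-x):t>0,\ v\in\operatorname{Int}P(x)\}.$$
This set is open, convex and dense in $Q(x)$, so it equals $U(x)$. Since $(x,v]\subseteq P(x)$ for $v\in\operatorname{Int}P(x)$, (P2) follows.

4. Weakly convergent sequences in $K$ converge in norm. Approximate $x+\sum t_i(y_i-x)$ by $x_n+\sum t_i(y_{i,n}-x_n)$, where $y_{i,n}\in P(x_n)$ and $y_{i,n}\to y_i$.

5. By (K3), $B_{2\delta}\subseteq K+\Sigma_0$ for some $\delta>0$, where $\Sigma_0$ is a translate of a closed ball in a finite dimensional complementary subspace. Fix $c\in P(x)$.

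We claim that $\operatorname{dist}(c,P(x'))<\delta$ for all $x'\in K$ in a weak neighborhood of $x$. Under (K2) the weak topology of $K$ is metrizable, so this follows from Definition 5. We use this item only under (K2); without (K2), it requires (P3) to be read with nets in place of sequences.

For such $x'$, choose $c'\in P(x')$ with $\|c'-c\|\le\delta$. If $v\in B_\delta$, then $v+c'-c\in K+\Sigma_0$. Thus (J) holds with $\Sigma=\Sigma_0+c$ and $r=\|c\|+\delta$. ■

### 2.2 Coincidence of the solution sets

**Theorem 8**

1. If (K1) and (P1) hold, then $CVI(K,P)=GVI(K,P)\subseteq M(K,P)$. If (P2) also holds, the three sets are equal.

2. Statements (a) and (b) below are equivalent. If $E=\mathbb R^C$, they are also equivalent to (c).
   - (a) $P$ satisfies (P1) and (P2).
   - (b) There is $F:X\rightrightarrows E^*$ with weak\* compact values such that $VI(K,F)=M(K,P)$ for every convex $K\subseteq X$ satisfying (K1).
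   - (c) $GVI(K,P)=M(K,P)$ for every such $K$.

3. If $E=\mathbb R^C$ and (b) holds with $F$ upper semicontinuous, then (P3′) holds for every $K$.

**Proof.** 1. A point $x\in K$ with $P(x)=\varnothing$ lies in all three sets. So let $x\in K$ and $P(x)\neq\varnothing$; then $U(x)\neq\varnothing$.

If $x\in GVI(K,P)$, Remark 6 and (1) give
$$U(x)\cap K=\varnothing.\tag{2}$$
Conversely, (2) gives $h\ne0$ with $\langle h,w\rangle\le\langle h,y\rangle$ for all $w\in\operatorname{Cl}U(x)$ and $y\in K$. Taking $y=x$ shows that $h\in N(x)$, and taking $w=x$ gives (1). So $x\in CVI(K,P)$. Membership in either $GVI(K,P)$ or $CVI(K,P)$ is therefore equivalent to (2).

If there is $y\in P(x)\cap K$, take $z\in K\cap\operatorname{Int}X$. By (P1), the segment $[y,z]\subseteq K$ meets $U(x)$. Hence (2) implies $x\in M(K,P)$.

If (P2) holds and $w\in U(x)\cap K$, then $[x,w]\subseteq K$ meets $P(x)$. Hence $x\in M(K,P)$ implies (2).

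2. (a) ⇒ (b). Put $F(x)=\{0\}$ if $P(x)=\varnothing$. Otherwise choose $w$ and $\varepsilon>0$ with $w+B_\varepsilon\subseteq U(x)$, and put
$$F(x)=\{h\in N(x):\langle h,w-x\rangle=-1\}.$$
This set is weak\* closed and bounded by $1/\varepsilon$. It contains a positive multiple of every nonzero normal. Thus $VI(K,F)=CVI(K,P)$, and part 1 applies.

(b) ⇒ (a). Fix $x\in X$ and define
$$W(x)=\{w:\langle h,w-x\rangle<0\ \ \forall h\in F(x)\}\cap\{x+t(z-x):t>0,\ z\in\operatorname{Int}X\}.$$
The set $F(x)$ is weak\* compact, hence bounded. It follows that $W(x)$ is open. It is also convex and invariant under dilations from $x$. Applying (b) to $K=[x,z]$ gives
$$\text{for } z\in\operatorname{Int}X:\qquad z\in W(x)\iff[x,z]\cap P(x)\ne\varnothing.\tag{3}$$

*Step 1. If $w\in W(x)$, then $[x,w]$ meets $P(x)$. Moreover, $W(x)\subseteq U(x)$.*

For small $s>0$, the point $x+s(w-x)$ lies in $W(x)\cap\operatorname{Int}X$. By (3), $[x,w]$ contains a point of $P(x)$. That point differs from $x$, so $w\in Q(x)$. Since $W(x)$ is open, $W(x)\subseteq U(x)$.

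*Step 2. If $y\in P(x)$ and $z\in\operatorname{Int}X$, then $[y,z]$ meets $W(x)$.*

Suppose not, and put $y_n=y+(z-y)/n$. Then $[y_n,z]\subseteq\operatorname{Int}X\setminus W(x)$. By (3), the triangle $\operatorname{conv}\{x,y_n,z\}$ misses $P(x)$. By (b), there is $h_n\in F(x)$ with
$$\langle h_n,y_n-x\rangle\ge0,\qquad\langle h_n,z-x\rangle\ge0.$$
The sequence $(h_n)$ is bounded and has a weak\* cluster point $h\in F(x)$. This functional is nonnegative at $y-x$ and at $z-x$. Thus $x\in VI(\operatorname{conv}\{x,y,z\},F)$, which contradicts (b) because $y\in P(x)$.

*Step 3. $U(x)=W(x)$.*

Step 2, with $y_n$ in place of $z$, gives $P(x)\subseteq\operatorname{Cl}W(x)$. Hence $Q(x)\subseteq\operatorname{Cl}W(x)$, and so
$$U(x)\subseteq\operatorname{Int}\operatorname{Cl}W(x)=W(x).$$
Steps 2 and 1 now give (P1) and (P2).

Finally, (a) ⇒ (c) by part 1. In $\mathbb R^C$, (c) ⇒ (b) because $G$ has compact values.

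3. Let $w\in U(x)=W(x)$, and write $w=x+t(z-x)$ with $t>0$ and $z\in\operatorname{Int}X$. For $x'\in X$ near $x$, we have $x'+(w-x')/t\in\operatorname{Int}X$. By upper semicontinuity we also have $\langle h,w-x'\rangle<0$ for all $h\in F(x')$. Hence $w\in W(x')\subseteq Q(x')$. Since $U(x)$ is dense in $Q(x)$, (P3′) follows. ■

### 2.3 Existence of solutions

**Theorem 9** Assume (K1), (K2) and (P1), and either (K3) or (J).

1. If (P2) and (P3) hold, then
$$GVI(K,P)=M(K,P)\neq\varnothing.$$
2. If $K$ is norm compact and (P2′) and (P3′) hold, then
$$\varnothing\ne GVI(K,P)\subseteq M(K,P),$$
with equality if (P2) holds.

The next theorem has no openness assumption. The set $P(x)$ may then lie in a closed hyperplane through $x$. In that case $0\in G(x)$, and $x$ solves $GVI(K,P)$ trivially. We therefore use $CVI(K,P)$.

**Theorem 10** Assume (K2), (K4) and (P4).

1. If $P$ is convex valued and satisfies (P3) and (P5), then $CVI(K,P)=M(K,P)\neq\varnothing$.
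2. If $E=\mathbb R^C$ and (P3′) holds, then $\varnothing\neq CVI(K,P)\subseteq M(K,P)$.

Both theorems rest on the following result.

**Proposition 11** Assume (K2) and (P4), and either (K3) or (J). Suppose also that

- (a) (P3) and (P5) hold, or
- (b) $K$ is norm compact and (P3′) holds.

Then $CVI(K,P)\neq\varnothing$.

In the proof, Step 1 adapts the usual weak\* argument for compactly epi-Lipschitzian sets (see [4]). Step 2 is a device of Robinson [11]. The series in Step 3 comes from the proof of Michael's Theorem 3.1‴ in [9].

**Proof.** We start with case (a). The argument uses neither irreflexivity nor the inclusion $P(x)\subseteq X$.

By (K2), the weak topology of $K$ is metrizable. By Proposition 7.5, we may assume (J). The map $H$ is lower semicontinuous on $K$: if $x_n\to x$ weakly, the set of $y$ with $\operatorname{dist}(y,H(x_n))\to0$ is closed and convex and contains $P(x)$.

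Suppose that $CVI(K,P)=\varnothing$. Then $P(x)\ne\varnothing$ and $x\in H(x)$ for every $x\in K$. Moreover,
$$\big(\langle h,k-c\rangle\ge0\quad\forall k\in K,\ \forall c\in H(x)\big)\ \Longrightarrow\ h=0.\tag{4}$$
Indeed, $k=x$ gives $h\in N(x)$, and $c=x$ gives (1).

*Step 1. For every $x\in K$ there is $\rho>0$ such that*
$$B_{1/\rho}\subseteq K-H(x')\quad\text{for all } x'\in K \text{ in a weak neighborhood of } x.\tag{5}$$

Otherwise there are $x_n\to x$ weakly and $v_n\in B_{1/n}$ such that
$$v_n\notin A_n:=K-H(x_n).$$
The set $A_n$ is nonempty and convex. It is closed because $K$ is weakly compact. Separation gives $h_n$ with $\|h_n\|=1$ and
$$\langle h_n,a\rangle\ge\langle h_n,v_n\rangle\ge-1/n\qquad\forall a\in A_n.\tag{6}$$

Let $k\in K$ and $c\in H(x)$, and choose $c_n\in H(x_n)$ with $c_n\to c$. By (6), $\liminf\langle h_n,k-c\rangle\ge0$. By (4), every weak\* cluster point of $(h_n)$ is zero. Hence $h_n\to0$ weak\*. Since the sequence is bounded, the convergence is uniform on norm compact sets.

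By (J), $B_\delta\subseteq\Sigma+A_n$ for large $n$. Therefore
$$-\delta=\inf_{B_\delta}h_n\ge\min_\Sigma h_n-\frac1n\longrightarrow0,$$
a contradiction.

*Step 2. The map $\Phi(x)=H(x)\cap K$ is lower semicontinuous on $K$.*

Let $y\in\Phi(x)$ and $x_n\to x$ weakly. Take $y_n\in H(x_n)$ with $y_n\to y$, and put $\varepsilon_n=\rho\|y_n-y\|$. By (5), for large $n$ there are $k_n\in K$ and $c_n\in H(x_n)$ with $y_n-y=\varepsilon_n(k_n-c_n)$. Then
$$\frac{y+\varepsilon_nk_n}{1+\varepsilon_n}=\frac{y_n+\varepsilon_nc_n}{1+\varepsilon_n}\in\Phi(x_n).$$
These points tend to $y$, since $K$ is bounded.

*Step 3. A fixed point.*

The values of $\Phi$ are nonempty, closed and convex. They lie in the closed linear span of $K$, which is separable. By Proposition 21, there are weak-to-norm continuous selections $f_1,f_2,\dots$ of $\Phi$ such that $\{f_n(x):n\ge 1\}$ is dense in $\Phi(x)$ for every $x$.

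The series $f=\sum_{n\ge1}2^{-n}f_n$ converges uniformly and defines a weakly continuous map from $K$ to $K$. By Proposition 22, $f(\bar x)=\bar x$ for some $\bar x\in K$.

*Step 4. The contradiction.*

By (P4), there are $h\in N(\bar x)$ and $y\in P(\bar x)$ with $\langle h,y-\bar x\rangle<0$. By (5), $y-\bar x=s(k-c)$ for some $s>0$, $k\in K$ and $c\in H(\bar x)$. The point
$$u=\frac{\bar x+sk}{1+s}=\frac{y+sc}{1+s}$$
lies in $\Phi(\bar x)$ and satisfies $\langle h,u-\bar x\rangle<0$.

All the numbers $\langle h,f_n(\bar x)-\bar x\rangle$ are nonpositive, and by density at least one is negative. Hence
$$0=\langle h,f(\bar x)-\bar x\rangle=\sum_n2^{-n}\langle h,f_n(\bar x)-\bar x\rangle<0.$$
This proves case (a).

In case (b), apply case (a) to $Q$ in place of $P$. The map $Q$ is lower semicontinuous on $K$ and satisfies (P5). It has the same normal cones as $P$, it is empty at the same points, and $P(x)\subseteq Q(x)$. Thus it inherits (P4), it inherits (J) when that is assumed, and $CVI(K,Q)=CVI(K,P)$. ■

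**Proof of Theorem 9.** By Proposition 7, (P4) holds in both parts, and (P5) holds in part 1. Proposition 11 gives $CVI(K,P)\ne\varnothing$. Theorem 8.1 gives the rest. ■

**Proof of Theorem 10.** Since (K4) implies (K3), Proposition 11 gives $CVI(K,P)\neq\varnothing$.

Let $x\in CVI(K,P)$, and suppose that there is $y\in P(x)\cap K$. Then (1) holds for some $h\in N(x)\setminus\{0\}$, and so $\langle h,y-x\rangle=0$. Every point of $[x,y]$ minimizes $h$ on $K$, hence lies on the boundary of $K$. Since $y\ne x$, this contradicts (K4). Thus $CVI(K,P)\subseteq M(K,P)$.

In part 1, let $x\in M(K,P)$ with $P(x)\ne\varnothing$. Separating $P(x)$ from $\operatorname{Int}K$ gives $h\ne0$ with $\langle h,c\rangle\le\langle h,k\rangle$ for all $c\in H(x)$ and $k\in K$. Since $x\in H(x)\cap K$, we obtain $h\in N(x)$ and (1). ■

## 3 Necessity of the assumptions on the constraint set

In Theorems 12 and 13 and Propositions 14 and 15, the space $E$ is separable and $K$ is weakly compact with at least two points. The three solution sets depend only on the values of $P$ at points of $K$. We therefore define our examples on $K$ and put $P(x)=\varnothing$ elsewhere.

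**Theorem 12** The following statements are equivalent.

- (a) $K$ satisfies (K1) and (K3).
- (b) $GVI(K,P)=M(K,P)\ne\varnothing$ for every $P$ satisfying (P1), (P2) and (P3).
- (c) $M(K,P)\neq\varnothing$ for every $P$ that satisfies (P3), has convex values open in $X$, and has $x\in\operatorname{Cl}P(x)$ whenever $P(x)\neq\varnothing$.

**Theorem 13** Let $\mathcal P$ be the class of convex valued $P$ satisfying (P3), (P4) and (P5). Statements (a) and (b) below are equivalent. If $K\subseteq\operatorname{Int}X$, they are also equivalent to (c).

- (a) $K$ satisfies (K4).
- (b) $CVI(K,P)=M(K,P)\neq\varnothing$ for every $P\in\mathcal P$.
- (c) $M(K,P)\ne\varnothing$ for every $P\in\mathcal P$.

The proofs need two constructions. The first is a lexicographic order whose tie-breaking rule may depend on the point.

**Proposition 14** Let $\ell\in E^*\setminus\{0\}$ attain its maximum $m$ over $K$ at two distinct points $a,b$.

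1. There is $P\in\mathcal P$ with $CVI(K,P)\not\subseteq M(K,P)$.
2. If $\ell(z)>m$ for some $z\in X$, there is $P\in\mathcal P$ with $M(K,P)=\varnothing$. If in addition $\ell\ge m$ on $X$, its values are open in $X$.

**Proof.** Choose $\varphi\in E^*$ with $\varphi(a)<\varphi(b)$. Given $\sigma:K\to\{-1,1\}$, put
$$P(x)=\{y\in X:\ell(y-x)>0\}\cup\{y\in X:\ell(y-x)=0,\ \sigma(x)\varphi(y-x)>0\}.$$
This set is convex and does not contain $x$. It contains $(x,y]$ whenever it contains $y$, so (P5) holds. Property (P4) holds with $h=-\ell$ if the first set in the union is nonempty, and with $h=-\sigma(x)\varphi$ otherwise.

Suppose that some $v\in X$ has $\ell(v)>\ell(x)$. Then $P$ is lower semicontinuous at $x$. Indeed, each $y\in P(x)$ is the limit of $y_s=y+s(v-y)$ as $s\downarrow0$. Since $\ell(y_s)>\ell(x)$, we have $y_s\in P(x')$ for all $x'\in K$ weakly near $x$.

1. Take $\sigma\equiv1$. If $\ell(x)<m$, lower semicontinuity at $x$ follows with $v=b$. If $\ell(x)=m$, every $y\in P(x)$ belongs to $P(x')$ for $x'\in K$ weakly near $x$, because $\ell(x')\le m$. So $P\in\mathcal P$.

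The normal $-\ell$ shows that $a\in CVI(K,P)$. But $b\in P(a)\cap K$.

2. Take $\sigma(x)=1$ if $\varphi(x)<\varphi(b)$, and $\sigma(x)=-1$ otherwise. Lower semicontinuity follows with $v=z$. We have $b\in P(x)$ when $\sigma(x)=1$, and $a\in P(x)$ when $\sigma(x)=-1$. So $M(K,P)=\varnothing$.

If $\ell\ge m$ on $X$, then $\ell=m$ on $K$. In that case
$$X\setminus P(x)=\{y\in X:\ell(y)=m,\ \sigma(x)\varphi(y-x)\le0\},$$
which is closed in $X$. ■

The second construction is infinite dimensional. In such spaces a lower semicontinuous map with open convex values need not have an open graph; see [3]. We show that maximal elements can be lost on every set that violates (K3).

**Proposition 15** If (K3) fails, there is $g:K\to E^*$ such that
$$P(x)=\{y\in X:\langle g(x),y-x\rangle<0\}$$
is lower semicontinuous on $K$ and $M(K,P)=\varnothing$.

**Proof.** Fix distinct points $a,b\in K$ and a dense sequence $(d_n)$ in $E$.

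*Step 1. A sequence of functionals.*

We choose inductively $h_n\in E^*$ of norm one and $v_n\in B_1$ such that

- $h_n$ vanishes on $Z_n=\operatorname{span}\{d_1,\dots,d_n,v_1,\dots,v_{n-1}\}$;
- $\langle h_n,k-a\rangle\ge-2^{-n-2}$ for all $k\in K$;
- $\langle h_n,v_n\rangle\ge1/2$.

The set $K-a+Z_n$ is closed and convex, and it has empty interior by Proposition 23. It therefore misses some $w$ with $\|w\|\le2^{-n-2}$. Separation gives $h_n$ of norm one that is at least $\langle h_n,w\rangle$ on this set. Being bounded below on $Z_n$, the functional $h_n$ vanishes there. We then choose $v_n$.

The first property implies that $h_n\to0$ weak\*.

*Step 2. A path of functionals.*

Define $u:(0,\infty)\to E^*$ by $u(2^{-n})=h_n$ for $n\ge1$, by affine interpolation between these points, and by $u(t)=h_1$ for $t\ge1/2$. Then $u$ is norm continuous, $u(t)\to0$ weak\* as $t\downarrow0$, and
$$\langle u(t),k-a\rangle\ge-t/2\qquad\forall k\in K,\ \forall t>0.\tag{7}$$

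Let $u(t)=(1-s)h_n+sh_{n+1}$ with $s\in[0,1]$. Evaluation at $v_n$ gives $\|u(t)\|\ge(1-s)/2$, and the triangle inequality gives $\|u(t)\|\ge2s-1$. Hence
$$\|u(t)\|\ge1/5\qquad\forall t>0.\tag{8}$$

*Step 3. The preference.*

Choose $\varphi\in E^*$ with $\varphi(b-a)=2$, and put $\tau(x)=\varphi(x-\frac{a+b}2)$. Thus $\tau(a)=-1$ and $\tau(b)=1$. Define
$$g(x)=\begin{cases}-\varphi&\text{if }\tau(x)\le0,\\ \tau(x)\varphi+u(\tau(x))&\text{if }\tau(x)>0.\end{cases}$$
If $\tau(x)\le0$, then $b\in P(x)$. If $t=\tau(x)>0$, then (7) gives
$$\langle g(x),a-x\rangle\le-t(1+t)+t/2<0,$$
so $a\in P(x)$. Therefore $M(K,P)=\varnothing$.

*Step 4. Lower semicontinuity.*

Let $x_n\to x$ weakly in $K$. It suffices to approximate points $y\in P(x)\cap\operatorname{Int}X$, since they are dense in $P(x)$.

If $\tau(x)\ne0$, then $g(x_n)\to g(x)$ in norm, so $y\in P(x_n)$ for large $n$. If $\tau(x)=0$, the same holds along the indices with $\tau(x_n)\le0$.

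There remains the case $t_n=\tau(x_n)>0$ with $t_n\to0$. By (7),
$$\langle g(x_n),y-x_n\rangle\le t_n\varphi(y-x_n)+\langle u(t_n),y-a\rangle+t_n/2,$$
and the right side tends to zero. By (8), $\|g(x_n)\|\ge1/6$ for large $n$. So the distance from $y$ to the half-space $\{v:\langle g(x_n),v-x_n\rangle<0\}$ tends to zero. Since $y\in\operatorname{Int}X$, also $\operatorname{dist}(y,P(x_n))\to0$. ■

The preference of Proposition 15 has convex values open in $X$, and $x\in\operatorname{Cl}P(x)$ for $x\in K$. It satisfies (P4) with $h=g(x)$. Hence it belongs to $\mathcal P$ and to the class in Theorem 12(c).

**Proof of Theorem 12.** (a) ⇒ (b) is Theorem 9.1. The implication (b) ⇒ (c) follows from Proposition 7.3, since a nonempty set open in $X$ has interior points.

We prove (c) ⇒ (a). If (K3) fails, Proposition 15 contradicts (c). If (K1) fails, separating $K$ from $\operatorname{Int}X$ gives $\ell\neq0$ with $\ell(k)\le\ell(v)$ for all $k\in K$ and $v\in X$. Since $K\subseteq X$, the functional $\ell$ equals a constant $m$ on $K$. Moreover, $\ell\ge m$ on $X$ and $\ell>m$ on $\operatorname{Int}X$. Proposition 14.2 then contradicts (c). ■

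**Proof of Theorem 13.** (a) ⇒ (b) is Theorem 10.1, and (b) ⇒ (c) is clear.

Suppose that (K4) fails. If (K3) also fails, Proposition 15 contradicts both (b) and (c).

If (K3) holds, then either $K$ lies in a closed hyperplane, or $K$ has interior points and its boundary contains a nondegenerate segment. In both cases some $\ell\neq0$ attains its maximum $m$ over $K$ at two points. In the second case, take a supporting functional at the midpoint of the segment.

Proposition 14.1 now contradicts (b). If $K\subseteq\operatorname{Int}X$, then $\ell>m$ somewhere on $X$, and Proposition 14.2 contradicts (c). ■

**Remark 16** Separability cannot be removed from (K2) in Theorems 9 and 10. We adapt Michael's example of an open valued map without continuous selections [9, Example 6.3].

Let $X=E=\ell^2(\Gamma)$, where $\Gamma$ has the cardinality $\mathfrak c$ of the continuum. The set $K=B_1$ is weakly compact, satisfies (K1), (K3) and (K4), and has cardinality $\mathfrak c$. Supports are countable, so transfinite induction gives an injection $\gamma:K\to\Gamma$ with $x(\gamma(x))=0$. Put
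$$P(x)=\{y:y(\gamma(x))>0\}.$$
This is an open half-space that meets $K$ and has $x$ on its boundary. In particular, $M(K,P)=\varnothing$.

Let $y\in P(x)$ and $\varepsilon>0$. Only finitely many $x'\in K$ satisfy $y(\gamma(x'))\le-\varepsilon$, and $x$ is not among them. All other $x'\in K$ satisfy $\operatorname{dist}(y,P(x'))<\varepsilon$. So (P3) holds.

## 4 Comparison with the available results

### 4.1 Results in Euclidean spaces

The theorem we extend reads as follows. Here $X$ need not be convex.

**Proposition 17** ([7, Proposition 36.2]) Let $K\subseteq X\subseteq\mathbb R^C$, with $K$ nonempty, convex and compact. Let $P$ be lower semicontinuous and irreflexive, with nonempty convex values. Assume that
$$[z,y)\cap P(x)\neq\varnothing\qquad\forall x\in X,\ \forall y\in P(x),\ \forall z\in X\setminus\{y\}.\tag{9}$$
Assume also one of the following.

- $K\subseteq\operatorname{Int}X$.
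- $\operatorname{aff}K=\mathbb R^C$, and each $P(x)$ contains a point $y$ for which (9) holds with every $z\in\mathbb R^C\setminus\{y\}$.

Then $\varnothing\ne GVI(K,P)\subseteq M(K,P)$. Equality holds if $x\in\operatorname{Cl}P(x)$ for all $x$.

This is a special case of Theorem 9.2. Replace $X$ by $\operatorname{conv}X$, with $P$ empty at the new points. Either alternative gives (K1).

Next, (9) implies (P1), even without convex values. Fix $y\in P(x)$, and consider the set of $v$ such that $y+s(v-y)\in\operatorname{conv}P(x)$ for all small $s>0$. This set is convex and, by (9), contains $X$. Given $z\in\operatorname{Int}\operatorname{conv}X$, apply this to the vertices of a simplex in $\operatorname{conv}X$ that has $z$ in its interior. For small $s>0$ we obtain
$$y+s(z-y)\in\operatorname{Int}\operatorname{conv}P(x)\subseteq U(x).$$
The other hypotheses follow from Proposition 7.

In terms of the assumptions of [7], our results give the following.

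**Corollary 18** Let $X\subseteq\mathbb R^C$ be convex with nonempty interior, and let $K\subseteq X$ be convex and compact with at least two points. Consider the maps $P$ that are lower semicontinuous on $K$ and satisfy $x\notin\operatorname{conv}P(x)$ for all $x$.

1. Each of them has $CVI(K,P)\neq\varnothing$.
2. All of those satisfying (9) have a maximal element on $K$ if and only if $K\cap\operatorname{Int}X\neq\varnothing$.
3. If $K\subseteq\operatorname{Int}X$, all of them have a maximal element on $K$ if and only if $K$ is strictly convex.

**Proof.** By Proposition 7, these maps satisfy (P2′), (P3′) and (P4). Part 1 is Proposition 11(b). Part 2 follows from Theorems 9.2 and 12, since (9) implies (P1) and values open in $X$ satisfy (9). Part 3 follows from Theorems 10.2 and 13. ■

Part 1 strengthens [7, Proposition 36.1], where the solution may come with $h=0$. For a budget set $\{x\in X:\langle p,x\rangle\le w\}$ with $p\ne0$, the condition in part 2 is the existence of a point of $X$ that costs less than $w$. It also holds for the unit simplex in $X=\mathbb R^3_+$, which satisfies neither alternative of Proposition 17.

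Bueno, Cotrina and García [5, Theorem 3.12] prove existence for convex preferences on $\mathbb R^C$ with open upper and lower sections. Sultana and Valecha [12, Theorem 3.2], in the one-player case, assume lower semicontinuity, values open in $\mathbb R^C$, and $x\notin\operatorname{conv}P(x)$. For compact $K$, both results follow from Theorem 9.2 with $X=\mathbb R^C$.

The theorem in [12] also allows closed unbounded $K$, provided each $x\in K$ of large norm has a point of smaller norm in $P(x)\cap K$. This case follows by truncation. For large $r$, a solution on $K\cap B_r$ is maximal there, so it has norm less than $r$. Inequality (1) then extends to $K$.

Our assumptions allow values excluded by all these existence results. On $X=\mathbb R^2$, let
$$P(x)=\{y\in x+\mathbb R^2_{++}:\|y-x\|\text{ is irrational}\}.$$
These sets are not convex and have empty interior, yet (P1), (P2) and (P3) hold.

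### 4.2 Results in Banach spaces

Sultana and Valecha [13, Theorem 5.2] take $X=E$, $K$ norm compact, and $P$ irreflexive, convex valued and *mid-point continuous*. The last condition means that, for each $y\in P(x)$, some point of $(x,y]$ has a neighborhood contained in $P(x')$ for all $x'$ near $x$.

Their result is a special case of Theorem 9.2. By dilation, mid-point continuity gives $P(x)\subseteq U(x)$, hence (P1). It also gives (P3′), because the points of the segments $(x,y]$ just described generate $Q(x)$. Finally, if $c+B_\delta\subseteq P(x')$ for all $x'$ near $x$, then (J) holds with $\Sigma=\{c-x\}$.

In an infinite dimensional separable space, no norm compact set satisfies (K3). So by Theorem 12, mid-point continuity cannot be replaced there by lower semicontinuity and open values, on any norm compact convex set with more than one point.

The proof in [13], following [6], builds an upper semicontinuous operator with weak\* compact values in $N(x)\setminus\{0\}$. Theorem 9 also applies when no such operator exists.

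**Example 19** Let $X=E=\ell^2$ and $K=B_1$. For $n\ge2$, put
$$\beta_n(x)=\max\{0,\ 1-2^{n+2}|x_1-2^{-n}|-2^n|x_n|\}.$$
These functions have disjoint supports. Define
$$g(x)=e_1+\sum_{n\ge2}n\beta_n(x)e_n,\qquad P(x)=\{y:\langle g(x),y-x\rangle>0\}.$$
By Proposition 7.3, (P1) and (P2) hold.

We check (P3). The map $g$ is weak-to-norm continuous where $x_1\ne0$. Let $x_1=0$, $y\in P(x)$ and $x^j\to x$ weakly. If $g(x^j)=e_1$ and $j$ is large, then $y\in P(x^j)$. For the other indices, $\beta_n(x^j)>0$ with $n=n(j)\to\infty$, and so $|x^j_n|<2^{-n}$. The points $y+(x^j_n-y_n)e_n$ then tend to $y$ and eventually lie in $P(x^j)$. Thus Theorem 9.1 applies.

Now suppose that $F(x)\subseteq N(x)\setminus\{0\}$ is nonempty and weakly compact for each $x$, and that $F$ is norm-to-weak upper semicontinuous. Then $F$ is bounded on the compact set $\{0\}\cup\{2^{-n}e_1:n\ge2\}$. Elements of $F(2^{-n}e_1)$ are multiples of $e_1+ne_n$, so they tend weakly to zero. This forces $0\in F(0)$, a contradiction.

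Aussel, Giuli, Milasi and Scopelliti [2] also study a normal operator for weakly continuous relations in Banach spaces. We know that paper only through its abstract and do not claim to contain its results. Nor do we claim to contain existence theorems based on open lower sections, such as that of [14]. Open lower sections pass from $P$ to $P(\cdot)\cap K$ for every $K$, whereas lower semicontinuity does not.

## 5 Appendix. Results on convexity and set valued functions

**Proposition 20** (See [1, Chapter 5]) Let $A$ and $D$ be nonempty convex subsets of $E$.

1. If $A$ is open and $A\cap D=\varnothing$, there is $h\ne0$ with $\langle h,a\rangle\le\langle h,d\rangle$ for all $a\in\operatorname{Cl}A$ and $d\in\operatorname{Cl}D$.
2. If $A$ is closed and $v\notin A$, there is $h$ of norm one with $\langle h,v\rangle<\inf_Ah$.
3. If $\operatorname{Int}A\neq\varnothing$, then $\operatorname{Cl}\operatorname{Int}A=\operatorname{Cl}A$ and $\operatorname{Int}\operatorname{Cl}A=\operatorname{Int}A$. Moreover, $(y,z]\subseteq\operatorname{Int}A$ for $y\in\operatorname{Cl}A$ and $z\in\operatorname{Int}A$.

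**Proposition 21** ([9, Lemma 5.2]) Let $T$ be a metrizable space and $Y$ a separable Banach space. Let $\Phi:T\rightrightarrows Y$ be lower semicontinuous with nonempty closed convex values. Then there are continuous selections $f_1,f_2,\dots$ of $\Phi$ such that $\{f_n(t):n\ge1\}$ is dense in $\Phi(t)$ for every $t\in T$.

**Proposition 22** (Schauder–Tychonoff; see [1, Chapter 17]) Every continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

The last fact belongs to the theory of compactly epi-Lipschitzian convex sets of Borwein, Lucet and Mordukhovich [4]. We include a proof of the form we use.

**Proposition 23** Let $K$ be nonempty, convex and weakly compact. If $K+Z$ has nonempty interior for some finite dimensional subspace $Z$, then (K3) holds.

**Proof.** Translate so that $0\in K$, and let $Y=\operatorname{span}K$. Write $Z=Z_1\oplus Z_2$ with $Z_1=Z\cap Y$. Then $E=Y\oplus Z_2$ algebraically.

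The sets $K+(Z_1\cap B_n)+(Z_2\cap B_n)$ are closed, and their union is $K+Z$. By Baire's theorem one of them has interior points. Fix the corresponding $n$.

Choose $k_1,\dots,k_m\in K$ whose span contains $Z_1$, and let $p$ be a relative interior point of $\Pi=\operatorname{conv}\{0,k_1,\dots,k_m\}$. For large $t>0$ we have $Z_1\cap B_n\subseteq t(\Pi-p)$. Since $K+t\Pi\subseteq(1+t)K$, there is an open ball
$$O\subseteq(1+t)K-tp+(Z_2\cap B_n).$$

The projection $\pi$ onto $Z_2$ along $Y$ is bounded on $O$, hence continuous. So $Y=\ker\pi$ is closed and has finite codimension. Finally, $(\mathrm{id}-\pi)(O)$ is a nonempty open subset of $Y$ contained in $(1+t)K-tp$. Thus $K$ has nonempty interior in $Y$. ■

## References

[1] Aliprantis, C.D., Border, K.C.: Infinite Dimensional Analysis, 3rd edition. Springer, Berlin (2006)

[2] Aussel, D., Giuli, M., Milasi, M., Scopelliti, D.: A variational approach to weakly continuous relations in Banach spaces. Abstract at iris.unical.it/handle/20.500.11770/379288

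[3] Bagh, A.: Lower hemi-continuity, open sections, and convexity: counter examples in infinite dimensional spaces. Theor. Econ. Lett. 2 (2012)

[4] Borwein, J., Lucet, Y., Mordukhovich, B.: Compactly epi-Lipschitzian convex sets and functions in normed spaces. J. Convex Anal. 7, 375–393 (2000)

[5] Bueno, O., Cotrina, J., García, Y.: Existence and uniqueness of maximal elements for preference relations: variational approach. arXiv:2301.12329 (2023)

[6] Castellani, M., Giuli, M.: A continuity result for the adjusted normal cone operator. J. Optim. Theory Appl. 200, 858–873 (2024)

[7] Donato, M.B., Villanacci, A.: Variational inequalities, maximal elements and economic equilibria. Working Paper 04/2021, DISEI, Università di Firenze; J. Math. Anal. Appl. 519, 126769 (2023). Statement numbers refer to the working paper.

[8] Gale, D., Mas-Colell, A.: An equilibrium existence theorem for a general model without ordered preferences. J. Math. Econ. 2, 9–15 (1975); corrections, 6, 297–298 (1979)

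[9] Michael, E.: Continuous selections. I. Ann. of Math. 63, 361–382 (1956)

[10] Milasi, M., Scopelliti, D.: A variational approach to the maximization of preferences without numerical representation. J. Optim. Theory Appl. 190, 879–893 (2021)

[11] Robinson, S.M.: Regularity and stability for convex multivalued functions. Math. Oper. Res. 1, 130–143 (1976)

[12] Sultana, A., Valecha, S.: Variational reformulation of generalized Nash equilibrium problems with non-ordered preferences. arXiv:2302.08702 (2023)

[13] Sultana, A., Valecha, S.: Variational analysis of generalized games over Banach spaces. arXiv:2407.18539 (2024)

[14] Yannelis, N.C., Prabhakar, N.D.: Existence of maximal elements and equilibria in linear topological spaces. J. Math. Econ. 12, 233–245 (1983)
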